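# How Much Can Nonlinear Decoding Add to Successor Features?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ollivier showed that, under strong KL regularization, the best base features for successor features are the top eigenfunctions of an *advantage kernel*, for dense and sparse random rewards alike. That result takes both the encoding and the decoding of the task to be linear. We determine how far it can be improved without these restrictions, for his model of scattered rewards: a Poisson number of goals, here with Gaussian weights.

Let $\Lambda_d$ be the gain of successor features built on $d$ eigenfunctions, and $L_d$ the gain from knowing the $d$ most valuable goals of the task. In every finite environment, the best gain of $d$ features with an arbitrary decoder lies between $\max(\Lambda_d,L_d)$ and $\Lambda_d+L_d$. The resulting factor $2$ is sharp. Auto-regressive features, each chosen according to the previous measurements, add at most a universal constant factor. Consequently, the best features for sparse and dense rewards differ: on a grid with $N$ state-actions, the eigenfunctions can lose a factor of order $N/(d\ln N)$, however they are decoded.

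## 1 Introduction and Related Work

A zero-shot reinforcement learning agent summarizes a reward function $r$ by a short vector $z$, then runs a pre-trained policy $\pi_z$. In successor features (SFs) [BDM+17, TRO23], $z$ lists the correlations of $r$ with $d$ base features, and $\pi_z$ is trained for the linear projection of $r$ onto these features.

Ollivier [Oll25a] found the best features for this procedure when policies are strongly regularized towards a reference policy. They are the top eigenfunctions of the advantage kernel, whether the reward is white noise, a single goal, or a scattered collection of goals. He lists linearity as a basic limitation, and mentions auto-regressive features as a possible remedy.

For scattered rewards there is room for improvement, since a nonlinear decoder can recover a sparse vector from few measurements. One could also imagine features that recover some goals, locate others roughly, and average over the rest. We show that no such combination is more than twice as good as the better of two explicit choices.

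**Overview of results.** We work at a large temperature $T$, and measure the gain over the reference policy in units of $1/(2T(1-\gamma))$. Rewards have $\kappa$ goals on average, with standard Gaussian weights unless stated otherwise.

- The eigenfunctions achieve a gain $\Lambda_d$. Explicit *priority features*, which read off the $d$ most valuable goals, approach a gain of at least $L_d$ (Proposition 4).

- For every environment, every $d$ and every $\kappa$, the best gain $J_d^{\rm lin}$ of $d$ features with any decoder satisfies
$$\max(\Lambda_d,L_d)\le J_d^{\rm lin}\le \Lambda_d+L_d$$
(Theorem 6). The factor $2$ cannot be lowered for any $d$ (Proposition 7).

- Auto-regressive features gain at most $300\max(\Lambda_d,L_d)$ (Theorem 9).

- In every environment with $N$ state-actions, the optimum of [Oll25a] can be improved by a factor of at least $(1-\gamma^2)N/(2(\kappa+d))$ (Corollary 8). Changing only the decoder is not enough in general (Proposition 5).

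- For linear encoders, the characterization holds up to a constant for weights with a Gaussian component and a finite fourth moment, whatever their mean (Theorem 10).

**Comparison with zero-shot RL and compressed sensing.** In [Oll25b], Ollivier shows that the best policy given $z$ is the optimal policy for the posterior mean reward. He proves that this mean is the linear projection for white noise, and notes that this fails for goal-reaching. We start from that observation. The recent optimality results of [TMP+26] compare rank-constrained *linear* approximations of the advantage operator. Auto-regressive features were introduced in [CTO24], with a universal approximation theorem and moderate empirical gains.

Our theorems are also statements about Bayesian compressed sensing with an arbitrary quadratic loss. Chang, Weiss and Freeman [CWF09] observed that, with nonlinear decoding, neither principal components nor random projections are best in general. They designed hybrid measurements using an approximate entropy criterion. Wu and Verdú [WV12] give asymptotic recovery thresholds for i.i.d. coordinates. The limits on adaptive sensing in [ACD13] rely on noise and a power constraint, and adaptivity is known to help in worst-case sparse recovery [IPW11]. We know of no earlier constant-factor characterization of the best measurements that covers every quadratic loss and every sparsity level.

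**Limitations and perspectives.** As in [Oll25a], statements about returns concern the leading order in $1/T$, with an error term that depends on the environment. Priority features have a very large dynamic range, and we do not study what they achieve at finite precision. The upper bounds hold even at infinite precision. The auto-regressive bound is proved only for centered Gaussian weights, and its constant is not optimized.

## 2 Preliminaries: Notation, Encoders, Decoders

### 2.1 Setup and Notation

**Environment.** Consider a finite reward-free MDP $(S,A,P,\gamma)$ with $\#A\ge2$ and $0<\gamma<1$. Put $X=S\times A$ and $N=\#X$, and fix $1\le d<N$. The reference policy $\pi_0$ has a stationary distribution $\rho$ on $X$, assumed positive. Functions on $X$ carry the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ of $L^2(\rho)$. The norm on $\mathbb R^d$ is written $|\cdot|$.

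The *regularized return* of a policy $\pi$ is
$$G^\pi_r=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-T\,\mathrm{KL}(\pi(s_t)\,\|\,\pi_0(s_t))\big)\ \Big|\ s_0\sim\rho,\ \pi\Big].$$

**Advantage kernel.** Let $B$ be the linear map sending $r$ to its advantage function $Q_r^{\pi_0}-V_r^{\pi_0}$. It vanishes on constants. The advantage kernel of [Oll25a], as an operator on $L^2(\rho)$, is $K=B^*B$. Let $\lambda_1\ge\dots\ge\lambda_N\ge0$ be its eigenvalues and $e_1,\dots,e_N$ orthonormal eigenfunctions. Write $e=(e_1,\dots,e_d)$.

### 2.2 Encoders and Their Score

**Definition 1 (Encoders, decoders, score).** A *linear encoder* is a map $\varphi\colon X\to\mathbb R^d$. It encodes $r$ by $z_t=\langle r,\varphi_t\rangle$ for $t=1,\dots,d$. An *auto-regressive encoder* computes successively
$$z_t=\langle r,\varphi_t(\cdot\,;z_1,\dots,z_{t-1})\rangle,$$
where the $\varphi_t$ are arbitrary measurable functions. A *decoder* is any measurable map $z\mapsto\pi_z$.

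For a random reward $r$, the *score* of an encoder is
$$J(\varphi)=\mathbb E\,\big\|\mathbb E[Br\mid z]\big\|^2 .$$
Its suprema over linear and auto-regressive encoders are $J_d^{\rm lin}\le J_d^{\rm ar}$.

The next statement combines [Oll25a, Theorem 2] with the posterior mean principle of [Oll25b]. We include a proof because we need an error term that is uniform over encoders.

**Proposition 2 (The score measures the best return).** *If $\mathbb E\|r\|^3<\infty$, then*
$$\sup_{\text{decoders}}\mathbb E\big[G_r^{\pi_z}-G_r^{\pi_0}\big]=\frac{J(\varphi)}{2T(1-\gamma)}+O(1/T^2),$$
*where the implied constant does not depend on the encoder.*

## 3 Scattered Rewards and Two Ways to Encode Them

Let $\delta_x=\mathbb 1_x/\rho(x)$ be the reward for reaching the goal $x$. The scattered rewards of [Oll25a] are
$$r=\sum_{i=1}^n w_i\,\delta_{x_i},$$
where $n\sim\mathrm{Poisson}(\kappa)$, the goals $x_i\sim\rho$, and the identically distributed weights $w_i$ are all independent. We say the weights are *Gaussian* if $w_i\sim\mathcal N(0,1)$.

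**Definition 3 (Spectral gain, local gain).** Put $b(x)=B\delta_x$, and call $h(x)=\|b(x)\|^2$ the *worth* of the goal $x$. Define
$$\Lambda_d=\kappa(\lambda_1+\dots+\lambda_d),\qquad L_d=\mathbb E\max_{I\subset\{1,\dots,n\},\ \#I\le d}\ \sum_{i\in I}h(x_i),$$
and $\Theta_d=\max(\Lambda_d,L_d)$.

The mean worth is $\mathbb E_\rho h=\operatorname{Tr}K$. The quantity $\Lambda_d$ depends on the spectrum of the advantage kernel, and $L_d$ on its diagonal.

In our units, the best gain of the SF procedure is $\mathbb E[w^2]\Lambda_d$ [Oll25a, Theorem 8 and Corollary 9]. (The statement there omits a factor $1/2$ that is present in its proof.)

**Priority features.** Label $X$ by $1,\dots,N$ so that $h$ is nondecreasing. For large $R$, set
$$\varphi^R(x)=R^x\,(1,x,\dots,x^{d-1}).$$
This combines Vandermonde measurements, as in Prony's method, with successive cancellation. The most valuable goal dominates $z$, so it can be identified and then removed at the cost of one coordinate.

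**Proposition 4 (Two lower bounds).** *Assume the weights have finite variance and no atoms. Then*
$$J(e)\ge\mathbb E[w^2]\,\Lambda_d,\qquad \liminf_{R\to\infty}J(\varphi^R)\ge\mathbb E[w^2]\,L_d .$$

## 4 Spread-Out Features Cannot Exploit Sparsity

One might hope to keep the eigenfunctions and improve only the decoder. This fails when the features are spread over the space and there are somewhat more goals than features.

**Proposition 5 (Bounded features do not beat the spectral gain).** *Assume Gaussian weights. Let $\varphi$ be $d$ orthonormal features with $|\varphi(x)|^2\le m$ for all $x$. If $0<\varepsilon\le1/4$ and $\kappa\ge2m\varepsilon^{-2}\ln(N/\varepsilon^2)$, then*
$$J(\varphi)\le(1+5\varepsilon)\Lambda_d .$$

For Fourier-like features, $m=O(d)$. The proposition then applies from $\kappa$ of order $d\ln N$ onwards, while the reward is still very sparse.

## 5 The Optimal Features for Scattered Rewards

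**Theorem 6 (Optimal gain with an arbitrary decoder).** *Assume Gaussian weights. For every environment, every $d$ and every $\kappa>0$,*
$$\max(\Lambda_d,L_d)\le J_d^{\rm lin}\le\Lambda_d+L_d .$$

Thus either the eigenfunctions or the priority features are within a factor $2$ of optimal. When one of $\Lambda_d$ and $L_d$ dominates, the corresponding choice is asymptotically optimal.

The proof reveals the positions of the goals to the decoder. The score then splits into contributions of single goals, bounded by $L_d$, and contributions of pairs of goals. The key fact is that, under the Poisson law, the pairs average to a *positive* operator of trace at most $d$. So they contribute no more than a fixed linear projection would.

**Proposition 7 (The factor $2$ is sharp).** *Assume Gaussian weights. For every $d$, the supremum of $J_d^{\rm lin}/\Theta_d$ over environments and intensities is $2$.*

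We can now say when the optimum of [Oll25a] can be improved.

**Corollary 8 (Sparsity threshold).** *Assume Gaussian weights, and let $\kappa^\star=d\operatorname{Tr}K/(\lambda_1+\dots+\lambda_d)$.*

1. *In every environment, $(1-\gamma^2)N/2\le\kappa^\star\le N$ and $J_d^{\rm lin}/\Lambda_d\ge\kappa^\star/(\kappa+d)$.*
2. *If all goals have the same worth, then $J_d^{\rm lin}/\Lambda_d\le1+\kappa^\star/\kappa$.*
3. *On a periodic square grid with four moves and uniform $\pi_0$, all goals have the same worth, and the $e_j$ can be chosen to be Fourier modes in the state. For this choice and $\kappa\ge400\,d\ln(25N)$,*
$$\frac{J_d^{\rm lin}}{J(e)}\ge\frac{(1-\gamma^2)N}{4(\kappa+d)} .$$

For white noise, linear decoding is optimal [Oll25b], so the eigenfunctions remain the best features. By part 3, for scattered rewards at fixed $\gamma$, they can be worse than optimal by a factor of order $N/(d\ln N)$. The agreement between reward models in [Oll25a] therefore depends on the linear decoder.

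An auto-regressive encoder has more options. It can search for a region rich in goals and spend its remaining features there. Given its earlier measurements, the goals are no longer Poisson, so the proof of Theorem 6 does not apply. The order of the optimal gain is nevertheless unchanged.

**Theorem 9 (Auto-regressive features gain at most a constant).** *Assume Gaussian weights. For every environment, every $d$ and every $\kappa>0$,*
$$\Theta_d\le J_d^{\rm lin}\le J_d^{\rm ar}\le300\,\Theta_d .$$

Finally we consider other weights, including weights that are mostly positive.

**Theorem 10 (Weights with a Gaussian component).** *Let $w=\xi+g$, where $g\sim\mathcal N(0,1)$ is independent of $\xi$, and $\mathbb E\xi^4<\infty$. Then, for a universal constant $C$,*
$$\mathbb E[w^2]\,\Theta_d\le J_d^{\rm lin}\le C(1+\mathbb E\xi^4)\,\Theta_d .$$

Some smoothness of the weights is necessary. If they take countably many values, they generate a countable field. A single feature whose values are linearly independent over that field then determines $r$ exactly.

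## 6 Proofs

Write $\omega$ for the Poisson process of goals. For a Poisson process with finite intensity $\nu$, we use the Mecke formulas [LP17, Chapter 4]
$$\mathbb E\sum_iF(x_i,\omega-x_i)=\int\mathbb E F(x,\omega)\,d\nu(x),$$
$$\mathbb E\sum_{i\ne j}F(x_i,x_j,\omega-x_i-x_j)=\iint\mathbb E F(x,x',\omega)\,d\nu(x)\,d\nu(x'),$$
and the exponential formula $\mathbb E\exp\sum_if(x_i)=\exp\int(\exp f-1)\,d\nu$. We also use Ky Fan's inequality: if $0\preceq H\preceq I$ and $\operatorname{Tr}H\le d$, then $\operatorname{Tr}(HK)\le\lambda_1+\dots+\lambda_d$.

For a square-integrable random vector $Y$, put $\mathcal V(Y\mid z)=\mathbb E\|\mathbb E[Y\mid z]\|^2$. This increases with the conditioning, is at most $\mathbb E\|Y\|^2$, and its square root is a seminorm in $Y$. Moreover,
$$\mathcal V(Y\mid z)=\sup_f\ \mathbb E\big[2\langle Y,f(z)\rangle-\|f(z)\|^2\big],\tag{1}$$
where $f$ ranges over bounded measurable maps, or equivalently over bounded continuous maps. Hence, if $f_R(z_R)$ converges almost surely to a square-integrable $\hat Y$, then
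$$\liminf_R\mathcal V(Y\mid z_R)\ge\mathbb E\big[2\langle Y,\hat Y\rangle-\|\hat Y\|^2\big].\tag{2}$$
To see this, project $f_R$ onto a ball, use dominated convergence, and let the radius grow.

**Proof of Proposition 2.** Let $\Gamma_T(r)=\max_\pi G_r^\pi-G_r^{\pi_0}$ and $\bar r=\mathbb E[r\mid z]$. Since $G_r^\pi$ is affine in $r$, the supremum over decoders equals $\mathbb E\Gamma_T(\bar r)=T\,\mathbb E\Gamma_1(\bar r/T)$.

At temperature $1$, the optimal value function for a reward $u$ solves $V(s)=\ln\mathbb E_{a\sim\pi_0(s)}\exp(u+\gamma PV)(s,a)$ [GSP19]. So $W=V-V_u^{\pi_0}$ solves
$$W(s)=\ln\mathbb E_{a\sim\pi_0(s)}\exp(Bu+\gamma PW)(s,a).$$
The right side is a $\gamma$-contraction in $W$, and $Bu$ has mean zero at each state. Thus $W=O(\|u\|^2)$ for small $u$, and expanding gives
$$W(s)=\mathbb E_{a\sim\pi_0(s)}\big[\gamma PW+\tfrac12(Bu)^2\big]+O(\|u\|^3).$$
Averaging over the stationary distribution yields $\Gamma_1(u)=\|Bu\|^2/(2(1-\gamma))+O(\|u\|^3)$. This holds for all $u$, because $0\le\Gamma_1(u)\le2\|u\|_\infty/(1-\gamma)$. Finally, $\mathbb E\|\bar r\|^3\le\mathbb E\|r\|^3$ for every encoder. ∎

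**Proof of Proposition 4.** Split $B=B_\le+B_>$, where $B_\le r=\sum_{j\le d}\langle r,e_j\rangle Be_j$. The two parts have orthogonal ranges. For the encoder $e$, the vector $B_\le r$ is a function of $z$. The covariance of $r$ is $\kappa\mathbb E[w^2]I$, so $J(e)\ge\mathbb E\|B_\le r\|^2\ge\mathbb E[w^2]\Lambda_d$.

For the priority features, let $c_x$ be the total weight at $x$. The $c_x$ are independent, with variance $\kappa\rho(x)\mathbb E[w^2]$. Almost surely, $c_x\ne0$ exactly when $x$ is occupied by a goal.

Suppose the $k<d$ highest occupied sites $y_1,\dots,y_k$ are known, and let $p(x)=\prod_{j\le k}(x-y_j)$. The number $z_p=\sum_xc_xR^xp(x)$ is a known linear function of $z$. It vanishes if no other site is occupied. Otherwise, if $y$ is the next occupied site,
$$z_p=R^y\big(c_yp(y)+O(1/R)\big).$$
For a fixed reward and large $R$, rounding $\log_R|z_p|$ gives $y$, and $z_p/(R^yp(y))\to c_y$. So in the limit we recover the $d$ highest occupied sites and their weights.

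Let $I_x=1$ if fewer than $d$ sites above $x$ are occupied, and $I_x=0$ otherwise. Since $\mathbb E[Br]=0$, we may apply (2) with
$$Y=Br=\sum_x(c_x-\mathbb Ec_x)\,b(x),\qquad\hat Y=\sum_xI_x\,(c_x-\mathbb Ec_x)\,b(x).$$
As $I_x$ depends only on $(c_y)_{y>x}$, all cross terms have mean zero. Therefore
$$\mathbb E\langle Y,\hat Y\rangle=\mathbb E\|\hat Y\|^2=\mathbb E[w^2]\sum_x\mathbb E[I_x]\,\kappa\rho(x)h(x)=\mathbb E[w^2]\ \mathbb E\sum_iI_{x_i}h(x_i).$$
The last sum includes the $d$ goals of largest worth. ∎

**Proof of Proposition 5.** Given $\omega$, the encoding $z$ is centered Gaussian with covariance $M_0=\sum_i\varphi(x_i)\varphi(x_i)^\top$. Let $\mathcal E$ be the set of configurations with $M_0\succeq(1-\varepsilon)\kappa I$.

The matrix Chernoff bound [Tro12] concerns independent positive semidefinite $d\times d$ matrices of norm at most $m$ whose sum has mean $\kappa I$. It states that the sum has an eigenvalue below $(1-\varepsilon)\kappa$ with probability at most $d\exp(-\varepsilon^2\kappa/2m)$. Approximating the Poisson law by binomial laws, we get $\Pr(\mathcal E^c)\le d\varepsilon^2/N$.

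Let $r_1=\sum_iw_i\delta_{x_i}\mathbb 1[\omega-x_i\notin\mathcal E]$. Since $\mathbb E_\rho\|\delta_x\|^2=N$, the Mecke formula gives
$$\mathbb E\|r_1\|^2=\kappa N\Pr(\mathcal E^c)\le\varepsilon^2\kappa d .$$

On $\mathcal E$, let $\mathcal L_{x,w}$ be the density of $\mathcal N(w\varphi(x),M_0)$ with respect to $\mathcal N(0,M_0)$. Put $r_2(x)=\kappa\mathbb 1_{\mathcal E}\,\mathbb E_w[w\mathcal L_{x,w}(z)]$. For bounded $f\colon\mathbb R^d\to L^2(\rho)$, the Mecke formula gives
$$\mathbb E\langle f(z),r-r_1\rangle=\kappa\,\mathbb E\,\mathbb E_{x,w}\big[\mathbb 1_{\mathcal E}\,w\,f(z+w\varphi(x))(x)\big]=\mathbb E\langle f(z),r_2\rangle .$$
So $\bar r=\mathbb E[r\mid z]$ equals $\mathbb E[r_1+r_2\mid z]$.

On $\mathcal E$, the number $\sigma=\varphi(x)^\top M_0^{-1}\varphi(x)$ satisfies $\sigma\le|\varphi(x)|^2/((1-\varepsilon)\kappa)\le\varepsilon^2$. With $w,w'$ independent standard Gaussians,
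$$\mathbb E[r_2(x)^2\mid\omega]=\kappa^2\,\mathbb E[ww'\exp(\sigma ww')]=\kappa^2\sigma(1-\sigma^2)^{-3/2}.$$
Hence $\mathbb E\|r_2\|^2\le\kappa d(1-\varepsilon)^{-1}(1-\varepsilon^4)^{-3/2}\le(1+\varepsilon)^2\kappa d$.

The covariance of $\bar r$ thus has trace at most $(1+2\varepsilon)^2\kappa d\le(1+5\varepsilon)\kappa d$. It is also at most $\kappa I$. Apply Ky Fan's inequality to this covariance divided by $(1+5\varepsilon)\kappa$. ∎

The three main upper bounds start from the next two lemmas. The *noisy encoding* associated with an encoder is
$$z_t=\langle r,\varphi_t(\cdot\,;z_1,\dots,z_{t-1})\rangle+\zeta_t,$$
with independent $\zeta_t\sim\mathcal N(0,1)$.

**Lemma 11 (Noise may be assumed).** *An upper bound on $\mathcal V(Br\mid z)$ that holds for all noisy linear encodings also bounds $J_d^{\rm lin}$. The same is true for auto-regressive encodings and $J_d^{\rm ar}$.*

*Proof.* Take a noiseless encoder, and a bounded continuous $f$ that nearly attains (1). By the theorems of Lusin and Tietze, each $\varphi_t$ agrees with a continuous function of $(z_1,\dots,z_{t-1})$ outside an event of arbitrarily small probability. Substituting these functions changes $z$ only on the union of those events, so it changes the value in (1) arbitrarily little. Linear encoders need no substitution.

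Now add noise of standard deviation $\varepsilon$ at each step. By continuity, the encoding converges almost surely as $\varepsilon\to0$, and so the value in (1) converges. Rescaling the features and the encoding by $1/\varepsilon$ gives unit noise. ∎

For a noisy encoding, write $\varphi_i=\varphi(x_i;z)\in\mathbb R^d$ and
$$M=I+\sum_i\varphi_i\varphi_i^\top,\qquad\Pi_{ij}=\varphi_i^\top M^{-1}\varphi_j .$$
Then $0\preceq\Pi\preceq I$ and $\operatorname{Tr}\Pi=d-\operatorname{Tr}M^{-1}\le d$. Below, $v$ denotes a map from $X$ to a Euclidean space, and $v_i=v(x_i)$.

**Lemma 12 (Revealing the goals).** *Assume Gaussian weights and a noisy auto-regressive encoding. Given $\omega$, the density of $z$ is*
$$(2\pi)^{-d/2}(\det M)^{-1/2}\exp\big(-\tfrac12z^\top M^{-1}z\big),$$
*where $M$ depends on $z$. Moreover $\mathbb E[z^\top M^{-1}z]=d$, and*
$$\mathcal V\Big(\sum_iw_iv_i\ \Big|\ \omega,z\Big)=\mathbb E\sum_{i,j}\Pi_{ij}\langle v_i,v_j\rangle .$$

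*Proof.* Let $F$ be the matrix with rows $\varphi_i^\top$. Given $\omega$, the joint density of $(w,z)$ is $(2\pi)^{-(n+d)/2}\exp(-\frac12|w|^2-\frac12|z-F^\top w|^2)$. With $\hat w=FM^{-1}z$,
$$|w|^2+|z-F^\top w|^2=z^\top M^{-1}z+(w-\hat w)^\top(I+FF^\top)(w-\hat w).$$
For fixed $z$ the matrix $F$ is fixed, so integrating over $w$ gives the density of $z$. It also shows that, given $(\omega,z)$, the vector $w$ is Gaussian with mean $\hat w$ and covariance $(I+FF^\top)^{-1}=I-\Pi$.

Given $\omega$, the left side above is $|w|^2+|\zeta|^2$ and has mean $n+d$, while the last term has mean $n$. This proves the second claim. For the third, subtract the mean posterior variance $\mathbb E\sum_{i,j}(I-\Pi)_{ij}\langle v_i,v_j\rangle$ from the total variance $\mathbb E\sum_i\|v_i\|^2$. ∎

Let $K_v$ be the operator on $L^2(\rho)$ with kernel $\langle v(x),v(x')\rangle$. In particular $K_b=K$.

**Lemma 13 (Pairs of goals give a positive operator).** *For every linear encoder, there is an operator $H$ on $L^2(\rho)$ with $0\preceq H\preceq I$ and $\operatorname{Tr}H\le d$ such that, for all $v$,*
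$$\mathbb E\sum_{i\ne j}\Pi_{ij}\langle v_i,v_j\rangle=\kappa\operatorname{Tr}(HK_v).$$

*Proof.* Fix $\omega$, and put $u=M^{-1/2}\varphi(x)$ and $u'=M^{-1/2}\varphi(x')$. If two goals are added to $\omega$, at $x$ and $x'$, the entry of $\Pi$ between them is
$$k_\omega(x,x')=u^\top(I+uu^\top+u'u'^\top)^{-1}u'=\frac{u^\top u'}{(1+|u|^2)(1+|u'|^2)-(u^\top u')^2}.$$
Indeed, this is the off-diagonal entry of $I-(I+\Gamma)^{-1}$, where $\Gamma$ is the Gram matrix of $(u,u')$. Expanding the geometric series gives
$$k_\omega(x,x')=\sum_{l\ge0}\frac{(u^\top u')^{2l+1}}{(1+|u|^2)^{l+1}(1+|u'|^2)^{l+1}} .$$
By the Schur product theorem, each term is a positive semidefinite kernel.

Let $H\succeq0$ be the operator with kernel $\kappa\,\mathbb Ek_\omega(x,x')$. The stated identity is the second Mecke formula. By the first Mecke formula,
$$\operatorname{Tr}H=\kappa\,\mathbb E\,\mathbb E_{x\sim\rho}\frac{|u|^2}{1+2|u|^2}\le\kappa\,\mathbb E\,\mathbb E_{x\sim\rho}\frac{|u|^2}{1+|u|^2}=\mathbb E\operatorname{Tr}\Pi\le d .$$
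Finally, for a scalar function $f$, the bounds $\Pi_{ii}\ge0$ and $\Pi\preceq I$ give
$$\kappa\langle f,Hf\rangle=\mathbb E\sum_{i\ne j}\Pi_{ij}f(x_i)f(x_j)\le\mathbb E\sum_if(x_i)^2=\kappa\|f\|^2 .\qquad∎$$

**Proof of Theorem 6.** The lower bound is Proposition 4. For a noisy linear encoding, Lemmas 12 and 13 give
$$\mathcal V(Br\mid z)\le\mathcal V(Br\mid\omega,z)=\mathbb E\sum_i\Pi_{ii}h(x_i)+\kappa\operatorname{Tr}(HK).$$
The $\Pi_{ii}$ lie in $[0,1]$ and sum to at most $d$, so the first term is at most $L_d$. The second is at most $\Lambda_d$ by Ky Fan's inequality. Lemma 11 concludes. ∎

**Proof of Proposition 7.** Take one state and $2d+1$ actions. Under $\pi_0$, there are $d$ *rare* actions of probability $\varepsilon$ each, and $d+1$ equally likely *common* actions. Then $Br=r-\mathbb E_\rho r$ and $h(x)=1/\rho(x)-1$. So $\Lambda_d=\kappa d$. Counting all rare goals and at most $d$ common ones gives
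$$L_d\le\kappa d+\frac{d(d+1)}{1-d\varepsilon}.$$

Let $V$ be the $d$-dimensional space of mean-zero functions supported on the common actions. On those actions, let $\varphi$ be an orthonormal basis of $V$. On the $j$-th rare action, let $\varphi=(R^j,0,\dots,0)$.

As $R\to\infty$, the test $|z|>\sqrt R$ detects whether there is a rare goal. If there is none, $z$ gives the projection of $Br$ onto $V$, which we take as $\hat Y$. Otherwise $z$ gives, in the limit, the highest occupied rare action $j$ and its total weight $c_j$. We then take $\hat Y=c_jb(j)$.

In (2), the first case contributes $\exp(-\kappa d\varepsilon)\,\kappa d$. Each rare action contributes at least $\exp(-\kappa d\varepsilon)\,\kappa(1-\varepsilon)$. Hence
$$J_d^{\rm lin}\ge\exp(-\kappa d\varepsilon)(2-\varepsilon)\,\kappa d .$$
Let $\varepsilon\to0$, then $\kappa\to\infty$. Theorem 6 gives the matching upper bound. ∎

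**Lemma 14.** *For every $X'\subset X$,*
$$L_d\ge\frac{d}{d+\kappa\rho(X')}\ \kappa\,\mathbb E_\rho[h\mathbb 1_{X'}].$$

*Proof.* Let $n'$ be the number of goals in $X'$. The best $d$ of them carry at least a fraction $\min(1,d/n')$ of their total worth. By the Mecke formula,
$$L_d\ge\kappa\,\mathbb E_\rho[h\mathbb 1_{X'}]\ \mathbb E\min\big(1,d/(n'+1)\big).$$
The minimum is at least $d/(d+n')$, and Jensen's inequality concludes. ∎

**Proof of Corollary 8.** The map $B$ is the identity on rewards with $\pi_0$-mean zero at each state; this is the spectral floor of [TMP+26]. So $\operatorname{Tr}K\ge N-\#S\ge N/2$.

Put $t=\|V_r^{\pi_0}\|$. The Bellman equation and stationarity give $\|Q_r^{\pi_0}\|\le\|r\|+\gamma t$. Therefore
$$\|Br\|^2=\|Q_r^{\pi_0}\|^2-t^2\le(\|r\|+\gamma t)^2-t^2\le\frac{\|r\|^2}{1-\gamma^2}.$$
Thus $\lambda_1\le1/(1-\gamma^2)$ and $\kappa^\star\ge(1-\gamma^2)N/2$. Also $\kappa^\star\le N$, because the $\lambda_j$ are nonincreasing. Lemma 14 with $X'=X$ and Theorem 6 complete part 1.

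If $h$ is constant, then $L_d\le d\operatorname{Tr}K$. With Theorem 6, this gives part 2.

On the grid, translations and rotations act transitively on $X$, so $h$ is constant. Since $K$ commutes with translations, it has a complex orthonormal eigenbasis of functions $\chi(s)f(a)$, with $\chi$ a character and $|f|^2\le4$. Taking real and imaginary parts gives a real orthonormal eigenbasis with $e_j^2\le8$. Proposition 5 with $m=8d$ and $\varepsilon=1/5$ yields $J(e)\le2\Lambda_d$. Part 3 now follows from part 1. ∎

For the last two theorems, we first remove the top eigendirections and the most valuable goals. Call $v$ *normalized* if, for all $x$ and $y$,
$$\|v(x)\|\le1,\qquad\kappa\,\mathbb E_{x\sim\rho}\langle v(x),y\rangle^2\le\|y\|^2 .$$
Put $Y_v=\sum_iw_iv_i-\kappa\,\mathbb E[w]\,\mathbb E_\rho v$. Then $\mathbb E\|Y_v\|^2=\kappa\,\mathbb E[w^2]\,\mathbb E_\rho\|v\|^2$, and $Y_b=Br$.

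**Lemma 15 (Reduction to normalized maps).** *There is a normalized $v$ such that, for every encoding $z$, noisy or not,*
$$\mathcal V(Br\mid z)^{1/2}\le\big(3\,\mathbb E[w^2]\,\Theta_d\big)^{1/2}+(2\Theta_d/d)^{1/2}\,\mathcal V(Y_v\mid z)^{1/2}.$$

*Proof.* Let $X'=\{h>2L_d/d\}$ and $\alpha=\kappa\,\mathbb E_\rho[h\mathbb 1_{X'}]$. Then $\kappa\rho(X')\le\alpha d/(2L_d)$. Lemma 14 gives $\alpha\le L_d+\alpha/2$, so $\alpha\le2L_d$.

Write $b=b'+(2\Theta_d/d)^{1/2}v$, where
$$b'(x)=B_\le\delta_x+\mathbb 1_{x\in X'}B_>\delta_x,\qquad v(x)=\Big(\frac d{2\Theta_d}\Big)^{1/2}\mathbb 1_{x\notin X'}B_>\delta_x .$$
We have $\kappa\,\mathbb E_\rho\|b'\|^2\le\Lambda_d+\alpha\le3\Theta_d$. The map $v$ is normalized, because $\|B_>\delta_x\|^2\le h(x)$ and
$$\kappa\,\mathbb E_\rho\langle B_>\delta_x,y\rangle^2=\kappa\|B_>^*y\|^2\le\kappa\lambda_{d+1}\|y\|^2\le(\Lambda_d/d)\|y\|^2 .$$
The triangle inequality concludes. ∎

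**Proof of Theorem 9.** Fix a noisy auto-regressive encoding and a normalized $v$. For $c\in\mathbb R^n$, put
$$|c|_*^2=\sum_{i,j}c_ic_j\Pi_{ij}\langle v_i,v_j\rangle .$$
Since $0\preceq\Pi\preceq I$ and $\|v_i\|\le1$, this defines a seminorm with $|c|_*^2\le\sum_ic_i^2$. We will prove
$$\mathbb E|\mathbb 1|_*^2\le121\,d.\tag{3}$$
The theorem then follows from Lemmas 11, 12 and 15, since $(\sqrt3+11\sqrt2)^2<300$.

The plan is to select about half of the goals so that they explain $z$ almost as well as all the goals do. The other half is then nearly Poisson, even given $z$.

*Step 1: splitting the goals.* For $U\subset\{1,\dots,n\}$, let $M_U=I+\sum_{i\in U}\varphi_i\varphi_i^\top$. Let $\bar M=I+\frac12\sum_i\varphi_i\varphi_i^\top$, so that $M_U\preceq M\preceq2\bar M$.

Every minor of $I+\sum_it_i\varphi_i\varphi_i^\top$ is affine in each $t_i$. So the determinant and adjugate of $M_U$, averaged uniformly over $U$, are those of $\bar M$. This is the identity behind volume sampling and determinantal averaging [DW17, DM19].

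Given $(\omega,z)$, draw $U$ with probability $2^{-n}\det M_U/\det\bar M$, and let $D$ be its complement. Then
$$\mathbb E_UM_U^{-1}=\bar M^{-1}\preceq2M^{-1},\tag{4}$$
and
$$\Pr\nolimits_U(i\in D)=\frac{\det(\bar M-\frac12\varphi_i\varphi_i^\top)}{2\det\bar M}=\frac{1-\ell_i}2,\qquad\text{where }\ell_i=\tfrac12\varphi_i^\top\bar M^{-1}\varphi_i .$$
The $\ell_i$ lie in $[0,1]$ and sum to at most $d$. Since $\mathbb 1=\ell+2\,\mathbb E_U\mathbb 1_D$, we get
$$|\mathbb 1|_*\le\sqrt d+2\,\mathbb E_U|\mathbb 1_D|_* .\tag{5}$$
Put $u(x)=M_U^{-1/2}\varphi(x;z)$ and $u_i=u(x_i)$. By (4),
$$\mathbb E_U\sum_{i\in D}|u_i|^2=\mathbb E_U\operatorname{Tr}(M_U^{-1}M)-d\le d.\tag{6}$$

*Step 2: changing the measure.* Let $\mathbb P$ be the law of $(\omega,U,z)$ just described. Define another law $\mathbb Q$ as follows. Draw $\omega$ as before, draw $U$ uniformly, and let $z$ be the noisy encoding of the reward made only of the goals in $U$.

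Under $\mathbb Q$, condition on $z$ and on the configuration of goals in $U$. The function $u$ is then fixed, and the goals in $D$ form a Poisson process of intensity $\nu=\kappa\rho/2$.

By Lemma 12,
$$\ln\frac{d\mathbb P}{d\mathbb Q}=\ln\frac{\det M_U}{\det\bar M}+\frac12\ln\frac{\det M_U}{\det M}+\frac12z^\top(M_U^{-1}-M^{-1})z .$$
The first term is at most $d\ln2$, and the second is nonpositive. By (4) and Lemma 12, the third has $\mathbb P$-mean at most $d/2$. Hence $\mathrm{KL}(\mathbb P\|\mathbb Q)\le1.2\,d$. By the entropy inequality, for any $f$ whose negative part is $\mathbb P$-integrable,
$$\mathbb E_{\mathbb Q}\exp f\le1\quad\Longrightarrow\quad\mathbb E_{\mathbb P}f\le1.2\,d.\tag{7}$$

*Step 3: reduction to a self-normalized sum.* Define
$$c(x)=\frac1{\max(1,|u(x)|)},\qquad\sigma(x)=\min(1,|u(x)|^2),\qquad\eta(x)=c(x)\,v(x)u(x)^\top .$$
We treat the matrices $\eta(x)$ as vectors with the Frobenius inner product, so $\|\eta(x)\|^2\le\sigma(x)$. Put
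$$Z=\sum_{i\in D}\eta_i,\qquad\Sigma=\sum_{i\in D}\eta_i\otimes\eta_i .$$
Let $\bar Z$, $\bar\Sigma$ and $\bar\sigma$ be the integrals of $\eta$, $\eta\otimes\eta$ and $\sigma$ against $\nu$.

For a matrix $W$, we have $\langle W,\eta\rangle^2\le\sigma|W^\top v|^2$. As $v$ is normalized, $\int|W^\top v|^2d\nu\le\frac12\|W\|^2$. Using $\sigma\le1$ for the first bound and Cauchy–Schwarz for the second, we obtain
$$\bar\Sigma\preceq\tfrac12I,\qquad\|\bar Z\|^2\le\bar\sigma/2 .$$

Next, $\Pi_{ij}=u_i^\top(I+\sum_{l\in D}u_lu_l^\top)^{-1}u_j$ and $|\langle W,\eta_i\rangle|\le\|Wu_i\|$. Therefore
$$|c\,\mathbb 1_D|_*^2=\sup_W\Big\{2\langle W,Z\rangle-\|W\|^2-\sum_{i\in D}\|Wu_i\|^2\Big\}\le\langle Z,(I+\Sigma)^{-1}Z\rangle .$$
Set
$$q=\big\langle Z-\bar Z,\ (\tfrac12I+\Sigma+\bar\Sigma)^{-1}(Z-\bar Z)\big\rangle .$$
We have $I+\Sigma\succeq\frac12I+\Sigma+\bar\Sigma$ and $0\le1-c\le|u|/4$. The triangle inequality now gives
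$$|\mathbb 1_D|_*\le\frac14\Big(\sum_{i\in D}|u_i|^2\Big)^{1/2}+\sqrt{\bar\sigma/2}+\sqrt q.\tag{8}$$

*Step 4: exponential moments.* On $[0,1]$, we have $1-\exp(-\sigma)\ge0.63\,\sigma$. So the exponential formula gives
$$\mathbb E_{\mathbb Q}\exp\Big(0.63\,\bar\sigma-\sum_{i\in D}\sigma_i\Big)\le1 .$$
By (6) and (7), $\mathbb E_{\mathbb P}\bar\sigma\le2.2\,d/0.63\le3.5\,d$.

For $q$, we use the method of mixtures [dlPKL04] and the inequality $\exp(t-t^2/2)\le1+t+t^2/2$, valid for all real $t$ [BT08]. Take $t=\langle W,\eta(x)\rangle$ in the exponential formula. For each $W$, this gives
$$\mathbb E_{\mathbb Q}\exp\Big(\langle W,Z-\bar Z\rangle-\tfrac12\langle W,(\Sigma+\bar\Sigma)W\rangle\Big)\le1 .$$
Averaging over $W\sim\mathcal N(0,2I)$ yields
$$\mathbb E_{\mathbb Q}\big[\det(I+2\Sigma+2\bar\Sigma)^{-1/2}\exp(q/2)\big]\le1 .$$
Also $\frac12\ln\det(I+2\Sigma+2\bar\Sigma)\le\operatorname{Tr}(\Sigma+\bar\Sigma)\le\sum_{i\in D}\sigma_i+\bar\sigma$. By (6) and (7),
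$$\mathbb E_{\mathbb P}\,q\le2(1.2+1+3.5)\,d=11.4\,d .$$

Taking $L^2(\mathbb P)$ norms in (8), we find
$$\big(\mathbb E|\mathbb 1_D|_*^2\big)^{1/2}\le\big(0.25+\sqrt{1.75}+\sqrt{11.4}\big)\sqrt d\le5\sqrt d .$$
Together with (5), this proves (3). ∎

**Proof of Theorem 10.** The lower bound is Proposition 4. Put $\mu=\mathbb E[\xi^2+\xi^4]$. By Lemmas 11 and 15, it suffices to prove, for a noisy linear encoding and a normalized $v$, that
$$\mathcal V(Y_v\mid z)^{1/2}\le\sqrt{2d}+2\sqrt{6\mu d}.\tag{9}$$

In this proof, $\omega$ is the Poisson process of marked goals $p_i=(x_i,\xi_i)$, and $\nu$ is its intensity. Given $\omega$, we have $z\sim\mathcal N(\sum_i\xi_i\varphi_i,M)$. Split
$$Y_v=\sum_ig_iv_i+Y',\qquad Y'=\sum_i\xi_iv_i-\int\xi v\,d\nu .$$
Since $v$ is normalized, $\kappa K_v\preceq I$. After revealing $\omega$ and subtracting the known mean of $z$, Lemmas 12 and 13 give $\mathcal V(\sum_ig_iv_i\mid z)\le2d$.

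It remains to treat $Y'$. For $p=(x,\xi)$, put
$$\sigma=\varphi(x)^\top M^{-1}\varphi(x),\qquad\ell(p,\omega)=\frac\sigma{1+\sigma},\qquad\beta(p,\omega)=\min\big(1,\,3(1+\xi^2)\ell\big).$$
The quantity $\ell$ does not depend on any mark, and $\mathbb E\int\ell\,d\nu=\mathbb E\operatorname{Tr}\Pi\le d$. Let $\mathcal L_p$ be the density of the law of $z$ given $\omega+p$ with respect to its law given $\omega$. Testing against bounded functions of $z$ and using the Mecke formula gives $\mathbb E[Y'\mid z]=\mathbb E[Y_1+Y_2\mid z]$, where
$$Y_1=\sum_i\beta(p_i,\omega-p_i)\,\xi_iv_i-\int\beta\,\xi v\,d\nu,\qquad Y_2=\int(1-\beta)(\mathcal L_p(z)-1)\,\xi v\,d\nu .$$

We first bound $Y_2$. If $\beta<1$, then $\sigma\le1/2$ and $2(1+\xi^2)\sigma\le\beta$. In that case, with $g,g'$ independent standard Gaussians,
$$\mathbb E[\mathcal L_p^2\mid\omega]=\mathbb E_{g,g'}\exp\big(\sigma(\xi+g)(\xi+g')\big)=\frac{\exp\big(\xi^2\sigma/(1-\sigma)\big)}{\sqrt{1-\sigma^2}}\le\exp\beta\le1+2\beta .$$
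By Cauchy–Schwarz and the normalization of $v$,
$$\mathbb E\|Y_2\|^2\le\mathbb E[\xi^2]\ \mathbb E\int(1-\beta)^2(\mathcal L_p-1)^2d\nu\le2\,\mathbb E[\xi^2]\ \mathbb E\int\beta\,d\nu\le6\mu d .$$

For $Y_1$, write $F(p)=\beta(p,\omega)\,\xi v(x)$, and let $\nabla_{p'}$ denote the change caused by adding $p'$ to $\omega$. Expanding the square and applying the Mecke formulas gives the standard identity
$$\mathbb E\|Y_1\|^2=\mathbb E\int\|F\|^2d\nu+\mathbb E\iint\langle\nabla_{p'}F(p),\nabla_pF(p')\rangle\,d\nu\,d\nu .$$
The first term is at most $3\mu d$. By Cauchy–Schwarz and $|\nabla\beta|\le1$, the second is at most
$$\mathbb E\iint\xi^2|\nabla_{p'}\beta(p)|\,d\nu\,d\nu\le3\mu\ \mathbb E\iint|\nabla_{p'}\ell(p)|\,d\nu\,d\nu .$$
Adding a goal decreases $\ell$ and increases $\operatorname{Tr}\Pi$. Let $\Pi^{(j)}$ be the matrix $\Pi$ computed without goal $j$. By the second Mecke formula,
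$$\mathbb E\iint|\nabla_{p'}\ell(p)|\,d\nu\,d\nu=\mathbb E\sum_j\big(\operatorname{Tr}\Pi^{(j)}-\operatorname{Tr}\Pi+\Pi_{jj}\big)\le\mathbb E\operatorname{Tr}\Pi\le d .$$
So $\mathbb E\|Y_1\|^2\le6\mu d$, and (9) follows. ∎
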